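# On the distance-generating functions that stabilize the explicit-implicit discretization of the Euler-Lagrange ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler-Lagrange ODE of order $p$ minimizes a convex function at the rate $O(1/t^p)$ for any distance-generating function $h$. Its naive explicit-implicit discretization is unstable when $h$ is Euclidean and $p>2$. We study how far a change of $h$ can repair it. Let $p\ge2$, and let $h$ be radial with regular superquadratic growth, in dimension at least five. We prove that the naive method, with any fixed step size, minimizes every smooth convex function that has a minimizer **if and only if** $h(z)/|z|^{2p}\to\infty$. We also find the exact order of its worst-case error, which is $k^{(2p-q)/(q-2)}$ for $h(z)=|z|^q/q$, $q>2$. The same order occurs on a quadratic objective after a small perturbation of this $h$.

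For $p>2$ we prove two further limits. For every continuous, strictly convex $h$ on a compact convex set with more than one point, the rate $O(1/k)$ is sharp on a rank-one quadratic. For every $h$ with full-dimensional domain, the error on a strongly convex objective fails to be $o(1/k^2)$, for almost every minimizer and initial state.

## 1 Introduction

Su, Boyd and Candès [1] described Nesterov's method by a second-order ODE. Wibisono, Wilson and Jordan [2] embedded that ODE in a family with two parameters, an order $p$ and a distance-generating function $h$. They wrote down the explicit-implicit Euler discretization for general $h$, reported that they could establish no rate for it, and observed it diverge on a quadratic. Like Krichene, Bayen and Bartlett [3], they obtained a convergent method by adding a third sequence.

Walker and Zhang [4] explained the divergence for Euclidean $h$ and quadratic $f$. The spectral radius of the update matrix passes $1$ near iteration $(4/(CLp^2\delta^p))^{1/(p-2)}$. They left non-quadratic objectives and non-Euclidean $h$ open, and suggested linearizing at each iterate to handle the former.

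For Euclidean $h$ the naive scheme is a heavy-ball method, for which strong negative results are now known. Goujaud, Taylor and Dieuleveut [5] ruled out acceleration with constant parameters by constructing planar cycles. Hernanz [6] and Pasechnyuk-Vilensky and Takáč [7] obtained sharp constants from spirals and sums of spirals. Ma and Zhang [8] ruled out Nesterov's rate for predetermined schedules of nonnegative steps and momenta in $[0,1)$. In all these works the updates are linear in the gradients. A non-Euclidean $h$ makes the effective step size depend on the iterate, and we show that this can remove the instability altogether.

### 1.1 Problem Setting

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with a minimizer $x^*$, and write $f^*=f(x^*)$. We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$, and *smooth* if this holds for some $L$.

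A *distance-generating function* is a proper, closed, strictly convex $h:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $h(z)/|z|\to\infty$ as $|z|\to\infty$. Its conjugate $h^*$ is finite and $C^1$. We assume $x^*\in\operatorname{dom}h$. The Bregman divergence between $u$ and $z=\nabla h^*(w)$ is
$$D(u,w)=h(u)+h^*(w)-\langle u,w\rangle\ge0 .$$
We call $h$ *uniformly convex of order $q$* if $D(u,w)\ge c|u-z|^q$ for some $c>0$ and all $u,w$.

**Definition 1.1.** We call $h(z)=\psi(|z|)$ *regular radial* if

- $\psi\in C^1[0,\infty)$ is strictly convex, with $\psi(0)=\psi'(0)=0$, and
- for some $\alpha>0$, the ratio $\sigma(r)/r^\alpha$ is nondecreasing for large $r$, where $\sigma(r)=\psi'(r)/r$.

Examples are $|z|^q/q$ for $q>2$, and $\cosh|z|-1$. For large arguments $\sigma$ has an inverse, and
$$\sigma^{-1}(s)\le\sigma^{-1}(\lambda s)\le\lambda^{1/\alpha}\sigma^{-1}(s)\qquad(\lambda\ge1).\tag{1.1}$$

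### 1.2 The Continuous Time Solution

For $p\ge2$ and $C>0$, the Euler-Lagrange ODE is
$$\dot X_t=\frac pt(Z_t-X_t),\qquad \frac{d}{dt}\nabla h(Z_t)=-Cpt^{p-1}\nabla f(X_t).$$
Its solutions satisfy $f(X_t)-f^*=O(1/t^p)$ [2, Theorem 2.1].

### 1.3 The Discretization Scheme

Fix a step size $\delta>0$ and an integer $k_0>p$. Put $\varepsilon=C\delta^p$ and $a_k=\varepsilon pk^{p-1}$. In terms of the dual variable $w_k$, the naive method [2, (3.4)–(3.5)] is
$$z_k=\nabla h^*(w_k),\qquad x_{k+1}=\Big(1-\frac pk\Big)x_k+\frac pkz_k,\qquad w_{k+1}=w_k-a_{k+1}\nabla f(x_{k+1}).\tag{1.2}$$
The *initial state* is $(x_{k_0},w_{k_0})$. The method *starts at rest* if $x_{k_0}=z_{k_0}$. Each step is a homeomorphism of $\mathbb R^{2d}$, so a trajectory defined for large $k$ extends back to time $k_0$.

### 1.4 Our Contribution

The table gives the order of the worst-case error over smooth convex $f$. Each entry holds for every step size. Each lower bound in it is realized by one objective and one infinite trajectory, which may depend on the step size.

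| Distance-generating function | Worst-case error | Lower bound holds for |
|---|---|---|
| regular radial | $\sigma^{-1}(k^{p-1})^2/k$ | every such $h$; $d\ge4$, or $d\ge5$ from rest |
| uniformly convex of order $q>2$ | $k^{(2p-q)/(q-2)}$ | some such $h$; $d=4$; quadratic $f$ |
| continuous on a compact domain, not a point | $1/k$ | every such $h$; $p>2$; quadratic $f$; from rest; along a subsequence |

The rate-matching scheme of [2] uses uniform convexity of order $p$. Among the powers $|z|^q/q$ with $q>2$, the naive scheme needs $q>2p$ merely to converge. No regular radial $h$ reaches the $O(1/k)$ rate of gradient descent when $d\ge4$. Theorem 4.2 adds a weaker barrier that needs no symmetry or regularity of $h$.

The main contribution is the lower bounds. The upper bounds adapt a standard argument.

## 2 Our Approach

We first bound the error by the distance that $z_k$ can travel. The energy below is a discrete form of the one in [2]. The scheme (1.2) is a form of double averaging [9], and on bounded domains the computation is the familiar one for conditional gradient methods with averaged gradients [10, 11].

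**Proposition 2.1.** *Let $f$ be convex and $L$-smooth. Put $E_k=\varepsilon k^p(f(x_{k+1})-f^*)+D(x^*,w_k)$ and*
$$R_k=\sup\big\{|z-x^*|:\ z=\nabla h^*(w),\ \ D(x^*,w)\le E_{k_0}+2\varepsilon Lp^2k^{p-1}|z-x^*|^2\big\}.$$
*Then*
$$f(x_{k+1})-f^*\le\frac{E_{k_0}}{\varepsilon k^p}+\frac{2Lp^2}{k}\max\{R_k,|x_{k_0}-x^*|\}^2 .$$
*In particular, the error is $O(1/k)$ if $\operatorname{dom}h$ is bounded. It is $O(k^{(2p-q)/(q-2)})$ if $h$ is uniformly convex of order $q>2$.*

*Proof.* Let $k>k_0$, $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f^*$. Convexity of $h^*$ gives
$$D(x^*,w_k)-D(x^*,w_{k-1})\le-a_k\langle g_k,z_k-x^*\rangle .$$
Smoothness and convexity of $f$ give
$$\Delta_{k+1}\le\Big(1-\frac pk\Big)\Delta_k+\frac pk\langle g_k,z_k-x^*\rangle+\frac{Lp^2}{2k^2}|z_k-x_k|^2 .$$
Multiply the second inequality by $\varepsilon k^p$ and add the first. Since $k^p(1-p/k)\le(k-1)^p$,
$$E_k\le E_{k-1}+\tfrac12\varepsilon Lp^2k^{p-2}|z_k-x_k|^2 .$$

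Let $Y_k$ be the largest of $|x_{k_0}-x^*|$ and $|z_j-x^*|$ for $k_0\le j\le k$. Each $x_j$ is a convex combination of $x_{k_0}$ and earlier $z_i$, so $|z_j-x_j|\le2Y_j$. Hence
$$E_k\le E_{k_0}+2\varepsilon Lp^2k^{p-1}Y_k^2 .$$
If $Y_k=|z_j-x^*|$ for some $j\le k$, this inequality at time $j$ shows that $Y_k\le R_k$. The stated bound follows. In the two special cases, $R_k=O(1)$ and $R_k=O(k^{(p-1)/(q-2)})$ respectively. ∎

Our lower bounds on unbounded domains take three steps.

1. Prescribe a spiral that turns through an angle $\theta_k$ of order $M/\sqrt k$ at step $k$, where $M$ is large.
2. Show that it satisfies (1.2) with relative error $O(\theta_k/M^2)$.
3. Show that its points have relative separation at least of order $\theta_k$, and remove the error with disjoint bumps.

Prescribing an orbit and interpolating a function is the approach of [5]. The use of several frequencies to keep a spiral away from its earlier turns appears in [7]. Our orbits are not self-similar, and we need a separation estimate that is valid for all time.

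Identify $\mathbb R^4$ with $\mathbb C^2$. Fix a quadratic irrational $\omega\in(1/2,1)$, so that $\operatorname{dist}(m\omega,\mathbb Z)\ge c_\omega/m$ for all integers $m\ge1$ by Liouville's theorem. Put
$$\Omega=\operatorname{diag}(1,\omega),\qquad U(t)=e^{it\Omega},\qquad n_k=(\cos k^{-1/8},\ \sin k^{-1/8}).$$

**Proposition 2.2.** *Let $\theta_k=t_{k+1}-t_k$. Suppose that $\theta_k\sqrt k$ lies between two positive constants and that $\theta_{k+1}/\theta_k\to1$. Put $\nu_k=U(t_k)n_k$. There is $K$ such that*
$$|\nu_j-\nu_k|\ge\theta_k/20\qquad\text{for all distinct }j,k\ge K .$$
*For any $\rho_k>0$, the balls with centers $\rho_k\nu_k$ and radii $\rho_k\theta_k/100$, $k\ge K$, are disjoint and miss the origin. The same holds with centers $\rho_k\Omega^{-1}\nu_k$.*

*Proof.* We use the elementary inequality
$$\big|a/|a|-b/|b|\big|\le2|a-b|/|a|.\tag{2.1}$$
Suppose $|\nu_j-\nu_k|<\theta_k/20$. Comparing the moduli of the second coordinates gives $|\sin j^{-1/8}-\sin k^{-1/8}|=O(k^{-1/2})$, so $|j-k|=O(k^{5/8})$. Thus $t=|t_j-t_k|$ satisfies $t\ge\theta_k/2$ and $t=O(k^{1/8})$. Applying (2.1) in each coordinate gives
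$$|e^{it}-1|\le\theta_k/5,\qquad |e^{i\omega t}-1|=O(k^{-3/8}).$$
By the first bound, $|t-2\pi m|\le\pi\theta_k/10<\theta_k/2$ for some integer $m$. Hence $1\le m=O(k^{1/8})$. By the second, $\operatorname{dist}(m\omega,\mathbb Z)=O(k^{-3/8})$. This is impossible for large $k$.

Now (2.1) gives $|\rho_j\nu_j-\rho_k\nu_k|\ge\max\{\rho_j\theta_j,\rho_k\theta_k\}/40$, and $\Omega^{-1}$ does not decrease distances. ∎

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in the open unit ball and equal to $1$ near $0$.

**Proposition 2.3.** *Take disjoint balls with centers $c_k$ and radii $\ell_k$, and vectors $u_k$ with $\sup|u_k|/\ell_k<\infty$. Let*
$$b(x)=\sum_k\langle u_k,x-c_k\rangle\,\chi\big((x-c_k)/\ell_k\big).$$
*Then $b$ is $C^1$, $\nabla b(c_k)=u_k$, and $b$ and $\nabla b$ vanish outside the balls. On the $k$th ball $\|\nabla^2b\|\le c_\chi|u_k|/\ell_k$. The gradient $\nabla b$ is Lipschitz with constant $c_\chi\sup|u_k|/\ell_k$.*

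*Proof.* The bound on each term follows by scaling. Since the supports are disjoint, the gradients of the partial sums have the stated Lipschitz constant. The partial sums and their gradients are eventually constant at each point, so both converge locally uniformly. ∎

## 3 The Growth Threshold

**Theorem 3.1.** *Let $p\ge2$, $\varepsilon>0$ and $k_0>p$. Let $h$ be regular radial on $\mathbb R^d$, and put $r_k=\sigma^{-1}(k^{p-1})$.*

*(a) For every smooth convex $f$ with a minimizer and every initial state, $f(x_k)-f^*=O(r_k^2/k)$.*

*(b) Let $d\ge4$ and $0<\eta<1$. There are a $(1-\eta)$-strongly convex, $(1+\eta)$-smooth $f$, an initial state and $c>0$ such that*
$$f(x_k)-f^*\ge c\,r_k^2/k\quad\text{for all large }k.\tag{3.1}$$

*(c) If $d\ge5$, then (3.1) holds for some smooth, strongly convex $f$ and a start at rest.*

*Consequently, for $d\ge5$, we have $f(x_k)\to f^*$ for every smooth convex $f$ with a minimizer and every start at rest if and only if $h(z)/|z|^{2p}\to\infty$ as $|z|\to\infty$.*

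*Proof Outline.* The full proof is in Appendix A.

**Step 1.** Proposition 2.1 applies with $R_k=O(r_k)$.

**Step 2.** We construct a spiral with $|z_k|\asymp r_k$ and $|x_k|\asymp r_k/\sqrt k$. It nearly satisfies (1.2) for the objective $\frac12|\Omega x|^2$, and Propositions 2.2 and 2.3 make it exact.

**Step 3.** An excursion in a fifth coordinate joins a start at rest to the spiral. ∎

Moving the bumps from $f$ to $h^*$ shows that the exponent in Proposition 2.1 cannot be improved even for the quadratic objectives of [4].

**Theorem 3.2.** *Let $p\ge2$, $q>2$, $\varepsilon>0$, $k_0>p$ and $0<\eta<1$. Let $f(x)=\frac12|\Omega x|^2$ and $h_0(z)=|z|^q/q$ on $\mathbb R^4$. There is a distance-generating function $h$, uniformly convex of order $q$, with*
$$(1-\eta)\nabla^2h_0^*\preceq\nabla^2h^*\preceq(1+\eta)\nabla^2h_0^*\quad\text{on }\mathbb R^4\setminus\{0\},\tag{3.2}$$
*and an initial state for which $f(x_k)\asymp k^{(2p-q)/(q-2)}$.*

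*Proof.* Constants in $O(\cdot)$ do not depend on $M$, while those in $O_M(\cdot)$ may. All estimates hold for $k\ge K(M)$.

**Step 1.** Let $q'=q/(q-1)$, so that $\nabla h_0^*(w)=|w|^{q'-2}w$. Define
$$t_k=2M\sqrt k,\qquad W_k=\big(\varepsilon p^2k^{p-1}/M^2\big)^{1/(2-q')},\qquad w_k=W_kU(t_k)n_k,$$
$$x_k=\Omega^{-2}(w_{k-1}-w_k)/a_k,\qquad z_k=\frac kp\Big(x_{k+1}-\Big(1-\frac pk\Big)x_k\Big).$$
The last two equations of (1.2) hold by definition. It remains to arrange that $z_k=\nabla h^*(w_k)$.

**Step 2.** As a function of real $k$, the vector $w_k$ satisfies
$$w'=iMk^{-1/2}\Omega w+O(W_k/k),\quad w''=-\frac{M^2}k\Omega^2w+O(MW_kk^{-3/2}),\quad w''''=O_M(W_kk^{-2}).$$
Taylor's formula and $a_{k+1}/a_k=1+O(1/k)$ give
$$z_k=\frac{k}{pa_k}\Omega^{-2}\Big[2w_k-w_{k+1}-w_{k-1}+O(MW_kk^{-3/2})\Big]=\frac{M^2}{pa_k}\Big[w_k+O\Big(\frac{W_k}{M\sqrt k}\Big)\Big].$$
Here $M^2/(pa_k)=W_k^{q'-2}$ and $\theta_k\sim M/\sqrt k$. Therefore
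$$u_k:=z_k-\nabla h_0^*(w_k)=O(W_k^{q'-1}\theta_k/M^2).$$

**Step 3.** Apply Propositions 2.2 and 2.3 with centers $w_k$ and radii $W_k\theta_k/100$, and set $\Phi=h_0^*+b$. The sum defining $b$ is locally finite, and $\|\nabla^2b(w)\|=O(|w|^{q'-2}/M^2)$. The eigenvalues of $\nabla^2h_0^*(w)$ lie between $(q'-1)|w|^{q'-2}$ and $|w|^{q'-2}$. For large $M$, the function $h=\Phi^*$ is therefore a distance-generating function that satisfies (3.2) and $\nabla h^*(w_k)=z_k$.

Integrating $\|\nabla^2\Phi(w)\|\le2|w|^{q'-2}$ along segments shows that $\nabla\Phi$ is Hölder continuous with exponent $q'-1$. Thus
$$\Phi(v)\le\Phi(w)+\langle\nabla\Phi(w),v-w\rangle+c_q|v-w|^{q'} .$$
Taking conjugates in $v$ gives uniform convexity of order $q$. Finally,
$$|\Omega x_k|\sim MW_k/(a_k\sqrt k)\asymp k^{(p-1)/(q-2)-1/2}.\qquad∎$$

## 4 Limits for Other Distance-Generating Functions

### 4.1 Compact Domains

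A compact domain corresponds to $q=\infty$. Here the bound of Proposition 2.1 is sharp without perturbing either $f$ or $h$.

**Theorem 4.1.** *Let $p>2$. Let $h$ be continuous and strictly convex on its compact convex domain $\mathcal X$. Let $e$ be a unit vector with $\langle e,\mathcal X\rangle=[\xi-B,\xi+B]$, $B>0$, and let $f(x)=\frac L2(\langle e,x\rangle-\xi)^2$. For all $L,\varepsilon>0$ and $k_0>p$, there is a start at rest such that*
$$\max_{N\le k\le2N}f(x_k)\ge c_p\,LB^2/N\quad\text{for all large }N,$$
*where $c_p>0$ depends only on $p$.*

For large $k$ the mirror map acts like a sign function, except in a thin layer. We make an iterate land in that layer at every crossing, and use each landing to select the next amplitude. The idea is related to the anti-integrable limit of Aubry and Abramovici [12]. Energy growth caused by switching is studied in [13].

*Proof.* **Step 1: reduction to a scalar recursion.** Start at rest with $w_{k_0}=ue$, where $u\in\mathbb R$ is a parameter. All $x_k$ lie in $\mathcal X$ and all $w_k$ are multiples of $e$; we write $w_k$ for the coefficient. Put
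$$\zeta(w)=\frac{\langle e,\nabla h^*(we)\rangle-\xi}{B},\qquad v_k=\frac{(k-1)(\langle e,x_k\rangle-\xi)}{pB},\qquad s_k=\frac{\varepsilon LBp^2k^{p-1}}{k-1}.$$
Then $s_k\to\infty$, and (1.2) gives
$$v_{k+1}=\frac{k-p}{k-1}v_k+\zeta(w_k),\qquad w_k=w_{k-1}-s_kv_k .$$
All these quantities are continuous in $u$, and $|\zeta|\le1$. Since $\nabla h^*(we)$ maximizes $w\langle e,z\rangle-h(z)$,
$$|\zeta(w)-\operatorname{sign}w|\le H/|w|,\qquad H=(\max_{\mathcal X} h-\min_{\mathcal X} h)/B .$$
Set $T=20H$ and $\gamma=1/100$.

We read the recursion in either direction $\iota=\pm1$ from a large base time $m$. Put $W_j=w_{m+\iota j}$. Put $V_j=-v_{m+j}$ if $\iota=1$, and $V_j=v_{m+1-j}$ if $\iota=-1$. In both cases, for $0\le j\le\sqrt m$,
$$W_{j+1}=W_j+s_m\Big(1+O\Big(\frac{j+1}m\Big)\Big)V_{j+1},\qquad V_{j+1}=V_j-\zeta(W_j)+O\Big(\frac{1+|V_j|}m\Big),\tag{4.1}$$
with constants that depend only on $p$.

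An *$(m,n)$-launch* in direction $\iota$ is a compact interval of parameters $u$ on which $|w_m|\le T$ and one of $\pm V_1$ has range exactly
$$J_n=\Big[\frac{n-1}2-\frac14,\ \frac{n-1}2+\frac14\Big].$$
We repeatedly use the fact that a continuous function whose range contains a compact interval $J$ has range exactly $J$ on some compact subinterval.

**Step 2: one excursion.** *There are $\kappa=\kappa(p)\in(0,\frac12]$ and $K$ with the following property. If $m\ge K$ and $2\le n\le\kappa\sqrt m$, then every $(m,n)$-launch contains an $(m+\iota n,n')$-launch in the same direction, for each $n'\in\{n-1,n,n+1\}$.*

By symmetry, suppose that $V_1$ has range $J_n$. We show by induction on $1\le j\le n$ that
$$|V_j-(V_1-j+1)|\le\gamma,\qquad\Big|\frac{W_j}{js_m}-\Big(V_1-\frac{j-1}2\Big)\Big|\le2\gamma.\tag{4.2}$$
Suppose the first bound holds up to $j$. Then $|V_i|\le n$ for $1\le i\le j$. Summing the first equation of (4.1) gives the second bound, with error at most $\gamma+O(\kappa^2)+T/s_m$.

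If $j<n$, the second bound gives $W_i\ge s_m\,i(n-i)/5$ for $1\le i\le j$. Since $\sum_{0<i<n}1/(i(n-i))\le1$, we get $\sum_{1\le i\le j}|\zeta(W_i)-1|\le5H/s_m$. Summing the second equation of (4.1) gives the first bound at $j+1$, with error at most $5H/s_m+O(\kappa^2)$. Choosing $\kappa$ small and then $K$ large closes the induction.

Where $V_1$ takes the two endpoint values of $J_n$, (4.2) gives $W_n<-T$ and $W_n>T$. Pass to a subinterval on which $W_n$ has range $[-T,T]$. There (4.2) gives $|V_1-\frac{n-1}2|\le3\gamma$, and hence
$$\Big|-V_{n+1}-\frac{n-1}2-\zeta(W_n)\Big|\le5\gamma .$$
Since $\zeta(\pm T)$ is within $1/20$ of $\pm1$, the range of $-V_{n+1}$ contains $J_{n-1}\cup J_n\cup J_{n+1}$. This proves the claim, because $V_{n+1}$ is the $V_1$ of base time $m+\iota n$.

**Step 3: choosing the start.** Enlarge $K$ so that $K>2k_0$ and $\kappa\sqrt{K/2}\ge2$. Choose $u_0$ with $\zeta(u_0)=0$. Then $|u_0|\le H$, and the trajectory from $u_0$ is constant. For each fixed $k$, the difference $w_k-u$ is bounded in $u$.

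Given a large $j$, there is thus a first $u_1>u_0$ at which $\max\{|w_j|,|w_{j+1}|\}=T$. On $[u_0,u_1]$ we have $|v_{j+1}|\le2T/s_{j+1}\le\gamma$. If $|w_{j+1}|=T$ at $u_1$, take $m_0=j+1$ and $\iota=1$. Otherwise take $m_0=j$ and $\iota=-1$. In both cases $|V_0|\le\gamma$. So $V_1$ vanishes at $u_0$ and, by (4.1), has modulus at least $0.9$ at $u_1$. This gives an $(m_0,2)$-launch.

Define $n_i=\min\{i+2,\lfloor\kappa\sqrt{m_i}\rfloor\}$ and $m_{i+1}=m_i+\iota n_i$. Successive $n_i$ differ by at most one, so Step 2 gives nested $(m_i,n_i)$-launches until $m_i$ drops below $K$. Since $|m_i-m_0|\le(i+2)^2$, we have $n_i=\lfloor\kappa\sqrt{m_i}\rfloor$ whenever $|m_i-m_0|\ge m_i/4$. On an $(m,n)$-launch with $n\ge2$ we have $|V_1|\ge n/8$. Hence a parameter that lies in all the launches satisfies
$$\max_{N\le k\le2N}|v_k|\ge\kappa\sqrt N/16\tag{4.3}$$
for all $N\ge2m_0$ if $\iota=1$, and for $K\le N\le m_0/4$ if $\iota=-1$.

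If $\iota=1$ for some large $j$, we have the required parameter. Otherwise, for each large $j$, the last launch gives a parameter with $|w_m|\le T$ for some $m\in[K/2,K)$. These parameters are bounded. Since (4.3) is a closed condition, any limit point as $j\to\infty$ satisfies it for all $N\ge K$. The theorem follows from $f(x_k)=Lp^2B^2v_k^2/(2(k-1)^2)$. ∎

### 4.2 Arbitrary Distance-Generating Functions

**Theorem 4.2.** *Let $p>2$, $\varepsilon>0$ and $k_0>p$, and let $h$ be any distance-generating function. For almost every $x^*\in\operatorname{int}\operatorname{dom}h$ the following holds. If $f$ is $C^1$ and strongly convex with minimizer $x^*$, then*
$$\limsup_{k\to\infty}k^2\big(f(x_k)-f^*\big)>0$$
*for almost every initial state in $\mathbb R^{2d}$.*

*Proof.* **Step 1.** By Alexandrov's theorem in its subgradient form [14, Chapter 13], almost every $x^*$ admits $w^*$ and $\Lambda$ such that $|w-w^*|\le\Lambda|z-x^*|$ whenever $z$ is near $x^*$ and $w\in\partial h(z)$. Fix such an $x^*$, and let $f$ be $\mu$-strongly convex.

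**Step 2.** Suppose that $e_k=|x_k-x^*|$ is $o(1/k)$. Then $|z_k-x^*|\le\frac kp(e_k+e_{k+1})\to0$. For large $k$,
$$\mu a_ke_k\le|w_k-w_{k-1}|\le\frac{\Lambda k}p(e_{k-1}+2e_k+e_{k+1}).$$
Since $a_k/k\to\infty$, eventually $e_k\le\frac14(e_{k-1}+e_{k+1})$. So $\sup_{j\ge k}e_j$ is at least halved at each step. It follows that $(x_k,w_k)$ lies within $(2/3)^k$ of $(x^*,w^*)$ for all large $k$.

**Step 3.** Step $k$ of (1.2) is a scaling of $x$ followed by two shears. By Fubini's theorem it multiplies Lebesgue measure by $(1-p/k)^d$. The initial states that meet the last bound at time $k$ therefore have measure $O(k^{pd}(2/3)^{2dk})$. Those that meet it for all large $k$ form a null set. ∎

## 5 Examples

For $p=3$ and $d\ge5$, Theorem 3.1 gives the following worst-case orders.

| $\psi(r)$ | $r^3/3$ | $r^4/4$ | $r^6/6$ | $r^{10}/10$ | $\cosh r-1$ |
|---|---|---|---|---|---|
| $f(x_k)-f^*$ | $k^3$ | $k$ | $1$ | $k^{-1/2}$ | $(\log k)^2/k$ |

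For the negative entropy on a simplex, Proposition 2.1 and Theorem 4.1 give the order $1/k$ for every $p>2$.

The divergence in Theorem 3.2 cannot be seen by linearizing at each iterate. Along that trajectory, the Jacobian of step $k$ in the variables $(x,w)$ is similar to a direct sum of $2\times2$ blocks. As in [4], their characteristic polynomials are
$$\lambda^2-(2-p/k-\tau)\lambda+(1-p/k),$$
where $\tau$ runs over the eigenvalues of $\frac pka_{k+1}\Omega^2\nabla^2h^*(w_k)$. These eigenvalues are positive and of order $1/k$, so the discriminant $(p/k+\tau)^2-4\tau$ is eventually negative. For all large $k$, every eigenvalue of the Jacobian has modulus $\sqrt{1-p/k}<1$. Yet $|x_k|\to\infty$ when $q<2p$.

## 6 Discussion

A sufficiently steep distance-generating function makes the naive scheme converge for every step size, without knowledge of $L$ and without a third sequence. Among regular radial functions in dimension at least five, the required growth is exactly "faster than $|z|^{2p}$". The rate of the ODE is lost in the process.

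Several questions remain open.

- We have not determined the threshold in dimensions below four, or when $h=|z|^q/q$ and $f$ is exactly quadratic.
- The trajectories in Theorems 3.1, 3.2 and 4.1 are worst cases, and typical ones may converge faster.
- In Theorem 3.1(c) we do not control the condition number.
- For a general $h$ with unbounded domain, Theorem 4.2 leaves room for rates between $1/k$ and $1/k^2$.

## Appendix A: Proof of Theorem 3.1

We prove (b) for $d=4$ and (c) for $d=5$. In higher dimensions, add half the squared norm of the remaining coordinates to the objective. Since $h$ is radial, those coordinates stay zero.

### A.1 The Upper Bound and the Threshold

Let $w=\nabla h(z)$ and $r=|z|$. Since $\sigma$ is eventually increasing, $\psi(r)\le\frac12r\psi'(r)+O(1)$. For large $r$,
$$D(x^*,w)\ge r\psi'(r)-\psi(r)-|x^*|\psi'(r)\ge\tfrac13r^2\sigma(r).$$
The condition defining $R_k$ therefore forces $r=O(1)$ or $\sigma(r)=O(k^{p-1})$. By (1.1), $R_k=O(r_k)$. This proves (a).

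Next, $r_k^2/k\to0$ if and only if $\psi'(r)/r^{2p-1}\to\infty$. Since $\frac r2\psi'(\frac r2)\le\psi(r)\le r\psi'(r)$, this is equivalent to $\psi(r)/r^{2p}\to\infty$. So the last assertion of the theorem follows from (a) and (c).

### A.2 The Radii of the Spiral

Let $M$ be large. In A.2 and A.3, constants in $O(\cdot)$ do not depend on $M$, while those in $O_M(\cdot)$ may. All estimates hold for $k$ large in terms of $M$. In particular, $O_M(k^{-3/2})$ may be replaced by $O(1/k)$.

For large arguments, put
$$P(s)=s\,\sigma^{-1}(s)^2,\qquad\varphi(\tau)=\log P\big(\varepsilon p^2e^{(p-1)\tau}/M^2\big),\qquad\tilde\varphi(\tau)=\int_{\tau-1}^{\tau}\varphi .$$
By (1.1), $\varphi$ is increasing and Lipschitz, uniformly in $M$. Hence $\tilde\varphi'$ is bounded and Lipschitz, uniformly in $M$. Let $P_k=\exp\tilde\varphi(\log k)$, and define $\hat r_k$, $W_k$, $\rho_k$ and $\hat\theta_k$ by
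$$\hat r_k\psi'(\hat r_k)=P_k,\qquad W_k=\psi'(\hat r_k),\qquad\rho_k^2=\frac{P_k}{\varepsilon k^p},\qquad\hat\theta_k=\frac{p\hat r_k}{k\rho_k}.$$

We have $P(\sigma(r))=r\psi'(r)$ and $\varphi(\tau-1)\le\tilde\varphi(\tau)\le\varphi(\tau)$. It follows that
$$k\hat\theta_k^2=\frac{\varepsilon p^2k^{p-1}}{\sigma(\hat r_k)}\in[M^2,e^{p-1}M^2],\qquad W_k\hat\theta_k=a_k\rho_k.\tag{A.1}$$
For fixed $M$, (1.1) and (A.1) give $\hat r_k\asymp r_k$ and $\rho_k^2\asymp r_k^2/k$.

Both $\hat r_k$ and $W_k$ increase, and their product is $P_k$, with $P_{k+1}/P_k=1+O(1/k)$. So each of $\hat r_k$, $W_k$ and $\hat\theta_k$ changes by a factor $1+O(1/k)$ per step. Also,
$$\frac{\rho_{k+1}}{\rho_k}=1+\frac{\tilde\varphi'(\log k)-p}{2k}+O(k^{-2}).$$
Define the real vectors
$$\bar x_k=\rho_k\Omega^{-1}n_k,\qquad\beta_k=\big(\bar x_{k+1}-(1-p/k)\bar x_k\big)/\rho_k .$$
The first and second differences of $n_k$ are $O(1/k)$ and $O(1/k^2)$. Therefore
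$$\beta_k=O(1/k),\qquad\beta_k-\beta_{k-1}=O(1/k^2).\tag{A.2}$$

### A.3 The Angles and the Objective

We choose the angles so that $|z_k|=\hat r_k$ exactly. This avoids any assumption on $\psi''$. For $0<\theta\le1$, let
$$G_k(\theta)=\frac{U(\theta/2)\bar x_{k+1}-(1-p/k)U(-\theta/2)\bar x_k}{\rho_k\theta}.$$
The numerator equals $2i\sin(\theta\Omega/2)\bar x_{k+1}+\rho_kU(-\theta/2)\beta_k$. So, uniformly in $\theta$,
$$G_k(\theta)=iS(\theta)n_k+\beta_k/\theta+O(1/k),\qquad S(\theta)=\frac{\sin(\theta\Omega/2)}{\theta\Omega/2}=I+O(\theta^2).\tag{A.3}$$
The first term is imaginary and the second is real. Hence $|G_k(\theta)|=1+O_M(1/k)$ on $[\hat\theta_k/2,2\hat\theta_k]$. By the intermediate value theorem, this interval contains a $\theta_k$ with $\theta_k|G_k(\theta_k)|=\hat\theta_k$. Both $\theta_k/\hat\theta_k$ and $\theta_k/\theta_{k-1}$ are then $1+O_M(1/k)$.

Let $\hat G_k=G_k(\theta_k)/|G_k(\theta_k)|$. By (A.2), $S(\theta_k)$ and $\beta_k/\theta_k$ change by $O_M(k^{-3/2})$ per step. So (A.3) gives
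$$\hat G_k-\hat G_{k-1}=O(1/k),\qquad\hat G_k=in_k+O\big(1/(k\theta_k)\big).\tag{A.4}$$

Choose $t_k$ with $t_{k+1}=t_k+\theta_k$, and set $x_k=U(t_k)\bar x_k$. The first two equations of (1.2) hold exactly with
$$z_k=\hat r_kU(t_k+\theta_k/2)\hat G_k,\qquad w_k=W_kU(t_k+\theta_k/2)\hat G_k .$$
The third requires $\nabla f(x_k)=g_k$, where $g_k=(w_{k-1}-w_k)/a_k$. Using $t_{k-1}+\theta_{k-1}/2=t_k-\theta_{k-1}/2$ and (A.4), we obtain
$$\begin{aligned}w_{k-1}-w_k&=W_kU(t_k)\big[(U(-\theta_k/2)-U(\theta_k/2))\hat G_k+O(1/k)\big]\\&=W_kU(t_k)\big[\hat\theta_k\Omega n_k+O(1/k)\big].\end{aligned}$$
By (A.1),
$$g_k-\Omega^2x_k=O\big(\rho_k/(k\hat\theta_k)\big)=O(\rho_k\theta_k/M^2).$$

For $k\ge K$, with $K$ large, apply Propositions 2.2 and 2.3 with centers $x_k=\rho_k\Omega^{-1}\nu_k$, radii $\rho_k\theta_k/100$ and vectors $u_k=g_k-\Omega^2x_k$. Put
$$f(x)=\tfrac12|\Omega x|^2+b(x).$$
The Lipschitz constant of $\nabla b$ is $O(1/M^2)$. Choose $\omega$ near $1$ and then $M$ large. Then $f$ is $(1-\eta)$-strongly convex and $(1+\eta)$-smooth, with minimizer $0$ and $f^*=0$.

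The sequence $(x_k,w_k)_{k\ge K}$ solves (1.2) and extends back to time $k_0$. Moreover, $f(x_k)\ge\frac12(1-\eta)\rho_k^2\asymp r_k^2/k$. This proves (b).

### A.4 Starting at Rest

An extra dimension is also used in [7] to start Euclidean examples from rest. Here we exploit the fact that a large dual variable in the extra coordinate makes the other coordinates of $z_k$ almost zero.

Take $f$ and $(x_k,w_k)_{k\ge K}$ from A.3, with $\eta=1/2$ and $K\ge k_0+3$. Put $m=k_0+1$. Write points of $\mathbb R^5$ as $\mathbf x=(x,y)$, and let $F_0(x,y)=f(x)+y^2/2$.

**The trajectory.** Run (1.2) for $F_0$ backward from $\mathbf x_K=(x_K,0)$, $\mathbf w_K=(w_K,V)$ to time $m+1$. Let $V\to\infty$ with everything else fixed. We have $\mathbf z_k=\mathbf w_k/\sigma(|\mathbf z_k|)$ and $\sigma(r)\to\infty$. Backward induction therefore gives, for $m<k<K$,
$$\mathbf w_k=(O(1),\,V+o(V)),\qquad\mathbf x_k=(\lambda_kx_K+o(1),\,y_k),\qquad y_k=o(V),\qquad y_{k+1}-y_k\to\infty .$$
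Here $y_K=0$ and $\lambda_k=\prod_{j=k}^{K-1}(1-p/j)^{-1}$.

For $z$ in the closed unit ball of $\mathbb R^4$, put $\mathbf z_m=(z,my_{m+1}/p)$. The second equation of (1.2) then determines a point $\mathbf x_m=(\tilde x(z),0)$. The map
$$z\mapsto\frac{\nabla h(\tilde x(z))-a_m\nabla f(\tilde x(z))}{\sigma(|\mathbf z_m|)}$$
is continuous and uniformly $o(1)$. By Brouwer's theorem it has a fixed point $z=o(1)$. For this $z$ we have $\tilde x=\lambda_mx_K+o(1)$ and
$$\mathbf w_m:=\nabla h(\mathbf z_m)=\big(\nabla h(\tilde x)-a_m\nabla f(\tilde x),\,-V'\big),\qquad V'>0 .$$

Start at rest at $\mathbf x_{k_0}=(\tilde x,0)$, so that the first step gives $\mathbf x_m=\mathbf x_{k_0}$. Follow the states above, replace $\mathbf w_K$ by $(w_K,0)$, and continue with the spiral in $\{y=0\}$. This sequence solves (1.2) for an objective $F$ provided that $\nabla(F-F_0)$ equals
$$(0,v_1)\ \text{at }\mathbf x_m,\qquad(u,-v_2)\ \text{at }\mathbf x_{m+1},\qquad(0,v_3)\ \text{at }\mathbf x_K,\tag{A.5}$$
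and vanishes at the other iterates $\mathbf x_k$ with $k>m$. Here $v_1=V'/a_m$, $v_3=V/a_K$, and
$$(u,-v_2)=(\mathbf w_m-\mathbf w_{m+1})/a_{m+1}-\nabla F_0(\mathbf x_{m+1}).$$
In particular, $u=O(1)$ and $v_2\to\infty$.

**The objective.** Let $x'$ be the $\mathbb R^4$ part of $\mathbf x_{m+1}$, and put $b_1(x)=\langle u,x-x'\rangle\chi((x-x')/\ell)$. Choose $\ell$, independent of $V$, so that $\|\nabla^2b_1\|\le1/8$. Then fix $V$ so large that

- $|b_1|\le v_2$,
- $y_{k+1}-y_k\ge2$ for $m<k<K$, and
- $\tilde x$ and $x_K$ are distinct and lie outside the closure $\Gamma$ of $\{0\}\cup\{x_k:k>K\}$.

The last condition can be met because $\lambda_m>1$ and, by Proposition 2.2, the directions of the later $x_k$ stay away from that of $x_K$.

Put $v=\max\{v_1,v_3\}$. Choose a compactly supported $C^\infty$ function $b_2:\mathbb R^4\to[0,1]$ that vanishes on $\Gamma$, equals $v_1/v$ near $\tilde x$, and equals $v_3/v$ near $x_K$. Let
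$$\mathcal H(t)=\max_{0\le s\le1}(st-s^2/2),\qquad\text{so that}\quad\mathcal H'(t)=\min\{t_+,1\}.$$
Choose $0<\tau\le1$ with $v\tau\|\nabla^2b_2\|\le1/8$, and define
$$F(x,y)=F_0(x,y)+v_2\,\mathcal H\Big(y_{m+1}+1-y+\frac{b_1(x)}{v_2}\Big)+v\tau\,\mathcal H\Big(\frac y\tau+b_2(x)\Big).$$
The gradient of $F$ is Lipschitz. By the definition of $\mathcal H$, the function $F$ is a maximum of $\frac14$-strongly convex functions, so it is $\frac14$-strongly convex.

The first added term has gradient $(u,-v_2)$ at $\mathbf x_{m+1}$. It vanishes, with its gradient, where $y\ge y_{m+1}+2$. The second has gradients $(0,v_1)$ at $\mathbf x_m$ and $(0,v_3)$ at $\mathbf x_K$. It vanishes, with its gradient, where $y\le-1$ and on $\Gamma\times\{0\}$.

Thus (A.5) holds and the correction vanishes at all other iterates. The minimizer of $F$ is $0$, with $F(0)=0$, and $F(x_k,0)=f(x_k)$ for $k>K$. This proves (c). ∎
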